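# Lee–Yang zeros and a Landau order parameter for the Anderson transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of the supersymmetric field is the same in a metal and in an Anderson insulator, and its generating function can change sign. Both facts stand in the way of an effective potential for the transition. We construct such a potential by taking the logarithm before integrating over the bosonic field. For the Anderson model on any finite graph, the generating function at fixed bosonic field obeys a Lee–Yang theorem. For independent potentials with a common log-concave density, we compute the resulting infrared equation of state in every dimension. The limits taken are, in order, infinite volume, zero level broadening, and the removal of a cutoff that holds the disorder fixed on sites of atypical bosonic intensity. At almost every energy in an interval of purely absolutely continuous spectrum, the spontaneous magnetization of the fermionic $SU(2)$ symmetry equals the density of states. At almost every energy in an interval of pure point spectrum it vanishes, and the equation of state is an explicit universal function. By known spectral results, both behaviors occur on $\mathbb Z^d$ with uniform disorder for every $d\ge3$.

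## I. Introduction

The supersymmetric method casts Anderson localization as a problem of symmetry breaking for a matrix field $Q$ [1]. The analogy with a ferromagnet fails at a basic point. The average $\langle Q\rangle$ measures the density of states, which is not critical [2,3]. The phases are therefore distinguished by other means, such as the distribution of the local density of states [4] or its typical value [5]. These quantities are not obtained by differentiating a thermodynamic potential with respect to a constant field, as the functional renormalization group (FRG) would require.

With the FRG in mind, Rançon and Balog [6] computed the generating function $Z[J]$ of the zero-dimensional sigma model for a source that breaks the supersymmetry completely. They showed that it depends on three invariants $I_F$, $I_B$, $i_1$, and they met two obstructions. The function $Z$ has zeros, so that $\ln Z$ is singular. Moreover, all physical sources give the same $\langle Q\rangle$, so that the Legendre transform degenerates. They called for a scheme adapted to this structure, and for calculations with constant sources in higher dimensions.

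Here we address both questions for the Anderson model itself. We use the freedom, emphasized in [6], of giving the fermions and the bosons different sources. The ratio $h=I_F/I_B$ acts as a magnetic field for the $SU(2)$ symmetry of the fermions. We treat the bosonic field as quenched, and prove that the remaining partition function satisfies a Lee–Yang theorem (Theorem 1). Our main result (Theorem 2) is the magnetization in the infrared limit,

$$
m_*(h)=\rho(E)\times
\begin{cases}
1 & \text{(absolutely continuous spectrum)},\\[4pt]
\mathbb E\,\dfrac{h(1+X^2)}{1+h^2X^2} & \text{(pure point spectrum)},
\end{cases}
\qquad h>0. \tag{1}
$$

Here $\rho$ is the density of states and $X$ is a standard real Gaussian variable. At the physical value $h=1$ the two expressions agree, which is the familiar obstruction. As $h\to0$, the first stays equal to $\rho(E)$ and the second vanishes.

Equation (1) holds for log-concave single-site densities and almost every energy, with the cutoff and the order of limits given in Sec. III A. The spectral type is the only input on the phase: no decay estimate, perturbative parameter or mean-field approximation is needed. We do not reprove the existence of either phase, and we make no claim about singular continuous spectrum.

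Several ingredients come from earlier work. The step that preserves the Lee–Yang property [7] is of Lieb–Sokal type [8]. Kyng, Luh and Song [9] proved real-rootedness for a closely related expected product of two determinants. Integrating the fermions in a bosonic background is standard for hyperbolic sigma models [10], and the identities at $h=1$ are analogous to Nishimori's [11]. In the metal we use stochastic localization [12], together with the principle that a zero-free region controls covariances [13]. In the insulator we start from the Simon–Wolff argument [14]. To our knowledge, the Lee–Yang property of the conditioned generating function and Eq. (1) are new.

Section II defines the quenched generating function and proves that it has no zeros. Section III states and proves the equation of state. Section IV derives the effective potential and the density of zeros, and makes contact with known results. Section V discusses what remains open. Two lemmas are proved in the appendices.

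## II. Quenched generating function: definition and Lee–Yang property

### A. Model and sources

Let $\mathcal G$ be a vertex-transitive graph of finite degree with a marked vertex $o$. Let $\mathcal G_n$ be finite graphs of bounded degree that converge locally to $\mathcal G$. This means that, for every $\ell$, the ball of radius $\ell$ around a uniformly chosen vertex of $\mathcal G_n$ is isomorphic to that of $\mathcal G$ with probability tending to one. We call the chosen vertex $o$ as well, include it in all expectations, and write $N=|\mathcal G_n|$. Boxes in $\mathbb Z^d$ and regular graphs of growing girth are examples.

The Hamiltonian is $H=T+V$, where $T$ is the adjacency matrix and the $V_x$ are independent with a log-concave density $p$. Uniform and Gaussian disorder are included. Such a density is bounded, and it is positive and continuous in the interior of its support. We set

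$$
z=E+i\eta,\quad 0<\eta\le1,\qquad G=(H-z)^{-1},\qquad \rho_\eta=\pi^{-1}\,\mathbb E\,\mathrm{Im}\,G_{oo}.
$$

At fixed $\eta$, the entries of $G$ near $o$ converge in law to their infinite-volume counterparts. The density of states satisfies $\rho\le\|p\|_\infty$, and $\lim_{\eta\to0}\lim_n\rho_\eta=\rho(E)$ for almost every $E$ [15].

Let $\mathbb H$ and $\overline{\mathbb H}$ be the open upper and lower half-planes. A fermionic source is a pair of diagonal matrices $J=(\mathbf z,\mathbf w)$ in $\Omega=\mathbb H^N\times\overline{\mathbb H}{}^N$. The generating function is

$$
Z[J]=\mathbb E\,R_J,\qquad R_J=\frac{\det(H-\mathbf z)\det(H-\mathbf w)}{|\det(H-z)|^2}. \tag{2}
$$

The physical source is $J_0=(z,\bar z)$. We are mainly interested in the constant sources

$$
\mathbf z=\overline{\mathbf w}=z':=E+\eta(u+ih),\qquad h>0,\quad u\in\mathbb R. \tag{3}
$$

In the notation of [6], $h=I_F/I_B$ and $u^2=-i_1/I_B^2$.

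More generally, the two fermion flavors can be coupled to the matrix $E+\eta(u+i\vec h\cdot\vec\sigma)$. The numerator of Eq. (2) then depends only on $h=|\vec h|$. Thus $\vec h$ is a field that breaks $SU(2)$, and it is conjugate to a local fermion bilinear.

### B. Conditioning on the bosonic field

The denominator of Eq. (2) is represented by a complex field $\phi$ with weight $e^{-\|(H-z)\phi\|^2}$. At the physical source, $\phi=G\xi$, where the $\xi_x$ are independent standard complex Gaussian variables, independent of $V$. Since $\eta(GG^*)_{xx}=\mathrm{Im}\,G_{xx}$, the intensity

$$
a_x=\eta|\phi_x|^2
$$

is exponentially distributed with mean $\mathrm{Im}\,G_{xx}$, given $V$.

A *cutoff* is a set $A$ of sites determined by $\phi$. The disorder is held fixed outside $A$, so $A=\mathcal G_n$ means that there is no cutoff. Let $\mathcal F$ be generated by $\phi$, $o$ and $(V_x)_{x\notin A}$. We define

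$$
Z_A[J]=\mathbb E[R_J\mid\mathcal F],\qquad
W(h,u)=\frac{\mathbb E\ln Z_A[J]}{2\pi N\eta},\qquad m=\partial_hW, \tag{4}
$$

with $J$ given by Eq. (3) in the last two formulas. We have $Z=\mathbb E Z_A$ and $Z_A[J_0]=1$. Hence $\mathbb E\ln Z_A$ and $\ln Z$ agree to first order at the physical source.

The joint density of $(V,\phi)$ is

$$
\pi^{-N}|\det(H-z)|^2\prod_x p(V_x)\,e^{-|(V_x-z)\phi_x+(T\phi)_x|^2}. \tag{5}
$$

Each exponential contains only one potential variable. Given $\mathcal F$, the law of $V$ is therefore proportional to $|\det(H-z)|^2\prod_x\nu_x(dV_x)$. Here $\nu_x$ is a point mass for $x\notin A$. For $x\in A$, it is the probability measure

$$
\nu_x(dv)\propto p(v)\,e^{-|\phi_x|^2(v-c_x)^2}dv,\qquad c_x=E-\mathrm{Re}\frac{(T\phi)_x}{\phi_x}. \tag{6}
$$

The Jacobian in Eq. (5) cancels the denominator of $R_J$. Thus $Z_A[J]=\mathcal Z[J]/\mathcal Z[J_0]$, with

$$
\mathcal Z[J]=\int\det(H-\mathbf z)\det(H-\mathbf w)\prod_x\nu_x(dV_x). \tag{7}
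$$

### C. Absence of zeros

**Theorem 1.** *Let $T$ be any Hermitian matrix and let the $V_x$ be any independent real random variables. For every cutoff, almost surely, $Z_A[J]\ne0$ for all $J\in\Omega$. In particular, for $u=0$ there are $\alpha_k\ge0$ such that*

$$
Z_A=\prod_{k=1}^N\frac{h^2+\alpha_k^2}{1+\alpha_k^2}. \tag{8}
$$

*Proof.* Equation (7) remains valid with $p(v)dv$ replaced by the law of $V_x$, and the $\nu_x$ have all moments. We show that $\mathcal Z\neq0$ on $\Omega$ for any probability measures $\nu_x$ with finite variance.

Call a polynomial $\mathcal P$ *good* if it is affine in each $z_x$ and each $w_x$, contains $\prod_x z_xw_x$ with coefficient one, and has no zero in $\Omega$. The polynomial $\det(T-\mathbf z)\det(T-\mathbf w)$ is good, because a matrix with definite imaginary part is invertible.

Let $\mathcal P$ be good and fix a site $y$. Put $\mathcal P_1=-\partial_{z_y}\mathcal P$ and $\mathcal P_2=-\partial_{w_y}\mathcal P_1$. The polynomial $\mathcal P_1$ is the limit of $\mathcal P/(-z_y)$ as $z_y\to i\infty$, and it is not identically zero. By Hurwitz's theorem it has no zero in $\Omega$. The same argument applies to $\mathcal P_2$.

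As a function of $z_y$, the ratio $\mathcal P_1/\mathcal P$ equals $1/(\zeta-z_y)$ with $\mathrm{Im}\,\zeta\le0$. Hence $\mathcal P_1/\mathcal P\in\mathbb H$, and likewise $\mathcal P_2/\mathcal P_1\in\overline{\mathbb H}$. Their product $\mathcal P_2/\mathcal P$ cannot lie in $(-\infty,0]$.

If $\nu_y$ has mean $\bar v_y$ and variance $\sigma_y^2$, then

$$
\int\mathcal P(z_y-v,w_y-v)\,\nu_y(dv)=(\mathcal P+\sigma_y^2\mathcal P_2)(z_y-\bar v_y,w_y-\bar v_y).
$$

The right side is again good. Integrating over one site at a time shows that $\mathcal Z$ is good.

For $u=0$, $\mathcal Z$ is a polynomial of degree $N$ in $h^2$ with no zero for $\mathrm{Re}\,h>0$. This gives Eq. (8). ∎

### D. Bounds on the response functions

Define

$$
g_y=-\frac{\partial_{z_y}\mathcal Z}{\mathcal Z},\qquad
\tilde g_y=-\frac{\partial_{w_y}\mathcal Z}{\mathcal Z},\qquad
q_y=\frac{\partial_{z_y}\partial_{w_y}\mathcal Z}{\mathcal Z}.
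$$

The preceding proof shows that $g_y$ and $-\tilde g_y$ map $\Omega$ into $\mathbb H$, and that $q_y\neq0$. At the physical source,

$$
g_y(J_0)=\mathbb E[G_{yy}\mid\mathcal F],\qquad q_y(J_0)=\mathbb E[|G_{yy}|^2\mid\mathcal F].
$$

We write $\gamma_y=\mathrm{Im}\,g_y(J_0)$, so that $\gamma_y\le q_y(J_0)^{1/2}$. For the sources (3), $\tilde g_y=\bar g_y$ and

$$
m(h,u)=\pi^{-1}\,\mathbb E\,\mathrm{Im}\,g_o(J). \tag{9}
$$

From now on, all $z_x$ and $\bar w_x$ lie in $E+\eta\mathcal K$ for a fixed compact set $\mathcal K\subset\mathbb H$. Constants $C$ may depend on $\mathcal K$, but not on $N$, $\eta$ or the $\nu_x$. The points $J$ and $J_0$ lie on a holomorphic disc in $\Omega$, at bounded hyperbolic distance from each other. The Schwarz–Pick lemma then gives

$$
|D_y|+|\tilde D_y|\le C\gamma_y, \tag{10}
$$

where $D_y=g_y(J)-g_y(J_0)$ and $\tilde D_y=\tilde g_y(J)-\tilde g_y(J_0)$. The same bound holds for the resolvent itself, which is the case where all $\nu_x$ are point masses.

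Let $\langle\cdot\rangle_J$ be the normalized average with the weight in Eq. (7), and put $b_y(J)=\langle V_y\rangle_J$. We use two standard facts about a log-concave probability measure on $\mathbb R$ [16]. Its third absolute central moment is at most $C\sigma^3$. If its density is a log-concave function times $e^{-\theta v^2/2}$, then $\sigma^2\le1/\theta$.

**Lemma 1.** *Suppose that $\nu_y$ is log-concave, and put $\epsilon_y=\sigma_y\,q_y(J_0)^{1/2}$. Then $\epsilon_y\le1$, and*

$$
|b_y(J)-b_y(J_0)|\le C\sigma_y^2\big(|D_y|+|\tilde D_y|+\gamma_y\epsilon_y\big),\qquad
\sum_x|\partial_{z_x}b_y(J)|\le \frac{C\sigma_y^2\gamma_y}{\eta}. \tag{11}
$$

*Proof.* The integrand of Eq. (7) is quadratic in $V_y$. Translating $\nu_y$ by a real number $t$ therefore multiplies $\mathcal Z$ by

$$
\Theta_J(t)=1+t(g_y+\tilde g_y)+t^2q_y .
$$

Replacing $\nu_y$ by the point mass at $\bar v_y+t$ multiplies $\mathcal Z$ by $\Theta_J(t)-\sigma_y^2q_y$. This last factor is positive at $J=J_0$ and $t=0$, so $\epsilon_y\le1$. If $\mu_y$ is the third central moment of $\nu_y$, the same formula gives

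$$
b_y=\bar v_y+\sigma_y^2(g_y+\tilde g_y)+\mu_yq_y. \tag{12}
$$

For the translated measure, $g_y+\tilde g_y$ becomes $\Theta_J'/\Theta_J$, and $\gamma_y$ becomes $\gamma_y/\Theta_{J_0}(t)$. Equation (10) yields

$$
\Big|\partial_t\ln\frac{\Theta_J(t)}{\Theta_{J_0}(t)}\Big|\le\frac{C\gamma_y}{\Theta_{J_0}(t)}.
$$

On one of the two half-lines starting at $0$, we have $\Theta_{J_0}(t)\ge1+t^2q_y(J_0)$. Integrating along it, we find that a logarithm of $q_y(J)/q_y(J_0)$ has modulus at most $C\gamma_y\,q_y(J_0)^{-1/2}\le C$. Thus

$$
|q_y(J)-q_y(J_0)|\le C\gamma_y\,q_y(J_0)^{1/2}.
$$

With Eq. (12) and $|\mu_y|\le C\sigma_y^3$, this proves the first bound.

Enlarging $\mathcal K$, we obtain $|b_y-b_y(J_0)|\le C\sigma_y^2\gamma_y$ on a polydisc of radius $\eta/C$ around $J$. The second bound is Cauchy's estimate along a direction whose components have modulus one and make all terms $\partial_{z_x}b_y$ positive. ∎

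## III. Calculation of the equation of state

### A. Main result

The intensity $a_x$ has two natural scales. It is of order $1$ in a metal, and of order $1/\eta$ on a localized state at resonance. For $0<\delta<1$ we use the cutoff

$$
A_\delta=\{x:\ \delta\le a_x\le1/\delta\}\cup\{x:\ a_x\ge\delta/\eta\}. \tag{13}
$$

We also consider the larger set $A'_\delta=\{x:a_x\ge\delta\}$. An iterated limit will always mean that the iterated upper limit of the error is zero.

**Theorem 2.** *Let $p$ be log-concave, let $I$ be an open interval, and take $A=A_\delta$. Let $n\to\infty$, then $\eta\to0$, then $\delta\to0$. The following hold for almost every $E\in I$, and for all $h>0$ and $u\in\mathbb R$.*

*(a) If the spectrum of $H$ on $\mathcal G$ is almost surely purely absolutely continuous in $I$, then*

$$
m(h,u)\to\rho(E). \tag{14}
$$

*(b) If the spectrum is almost surely pure point in $I$, then*

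$$
m(h,u)\to\rho(E)\;\mathbb E\,\frac{h\,(1+X^2)}{1+(h^2+u^2)X^2}, \tag{15}
$$

*where $X$ is a standard real Gaussian variable.*

*In case (a), the limit already holds at every fixed $\delta$. It also holds for $A=A'_\delta$ if the infinite-volume resolvent satisfies*

$$
\sup_{0<\eta\le1}\mathbb E\,(\mathrm{Im}\,G_{oo})^{q}<\infty\quad\text{for some }q>1. \tag{16}
$$

*In case (b), the limit also holds for $A=A'_\delta$ at every fixed $\delta$, and with no cutoff at all.*

Under condition (16) in the metal, a single cutoff $A'_\delta$ thus gives both laws at any fixed $\delta$. By contrast, freezing all the disorder ($A=\emptyset$) gives $m\to\rho(E)$ in both phases.

If $\rho(E)=0$, both statements follow from Eqs. (9) and (10). We therefore assume that $\rho(E)>0$.

### B. Extended states

We reveal the remaining disorder gradually. The Lee–Yang bounds show that $D_y$ cannot grow by much between the end of this process and its beginning. In this subsection $\delta$ is fixed, $J$ is given by Eq. (3), and limits are taken as $n\to\infty$ and then $\eta\to0$.

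*Step 1: consequences of absolute continuity.* For almost every $E\in I$, the infinite-volume $G_{oo}$ almost surely has a finite nontangential limit at $E$. Absolute continuity implies that the imaginary part of this limit has mean $\pi\rho(E)$. By Scheffé's lemma, $\mathrm{Im}\,G_{oo}$ converges in $L^1$, so it is uniformly integrable. It dominates $\eta|G_{oo}|^2$ and, up to a constant, $|G_{oo}(z')-G_{oo}(z)|$. Hence

$$
\mathbb E|G_{oo}(z')-G_{oo}(z)|\to0,\qquad \eta\,\mathbb E|G_{oo}|^2\to0. \tag{17}
$$

We also claim that

$$
\mathbb E\,|\mathrm{Im}\,G_{oo}-\gamma_o|\to0. \tag{18}
$$

Let $\hat V_x=c_x$ on $A$ and $\hat V_x=V_x$ elsewhere. This potential is $\mathcal F$-measurable. On $A$ we have $V_x-c_x=\mathrm{Re}(\xi_x/\phi_x)$, so $|V_x-\hat V_x|\le|\xi_x|\sqrt{\eta/\delta}$ at every site.

Let $\hat G$ be the resolvent of $T+\hat V$. The resolvent identity, estimated in trace norm, gives for any $\eta_0>0$

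$$
\mathbb E|G_{oo}(E+i\eta_0)-\hat G_{oo}(E+i\eta_0)|\le\eta_0^{-2}\sqrt{\eta/\delta}.
$$

For small $\eta_0$, the $\mathcal F$-measurable variable $\mathrm{Im}\,\hat G_{oo}(E+i\eta_0)$ therefore approximates $\mathrm{Im}\,G_{oo}(z)$ in $L^1$. This proves Eq. (18).

Finally, consider

$$
\Xi=\mathbf 1_{o\in A}\,\frac{(\mathrm{Im}\,G_{oo})^2}{a_o}\le\frac{(\mathrm{Im}\,G_{oo})^2}{\delta}.
$$

The exponential law of $a_o$ gives

$$
\mathbb E[\Xi\mid V,o]=\mathrm{Im}\,G_{oo}\int e^{-a/\mathrm{Im}\,G_{oo}}\,\frac{da}{a},
$$

where the integral runs over the intensities allowed by the cutoff. For $A_\delta$ the integral is at most $1+3\ln(1/\delta)$, because $\mathrm{Im}\,G_{oo}\le1/\eta$. For $A'_\delta$ it is at most $1+\ln^+(\mathrm{Im}\,G_{oo}/\delta)$. Thus $\Xi$ is uniformly integrable in the limit: always for $A_\delta$, and under condition (16) for $A'_\delta$.

*Step 2: revealing the disorder.* For $y\in A$, put $r_y=1+\gamma_y$ and $\kappa_y=2r_y|\phi_y|^2$. These numbers are $\mathcal F$-measurable and do not change during the process. We observe

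$$
Y_y(s)=s\kappa_yV_y+\sqrt{\kappa_y}\,B_y(s),\qquad s\ge0,
$$

where the $B_y$ are independent Brownian motions. Let $\mathcal F_s$ be generated by $\mathcal F$ and the observations up to time $s$.

Given $\mathcal F_s$, the law of $V$ has the same form as before, with $\nu_y$ multiplied by $e^{vY_y(s)-s\kappa_yv^2/2}$. All quantities of Sec. II D now depend on $s$, and Lemma 1 applies at every time. Log-concavity gives

$$
\sigma_y^2(s)\le\frac{\eta}{2a_y(1+sr_y)},\qquad
\kappa_y\sigma_y^4(s)\le\frac{\eta\,k_y(s)}{2a_y},\qquad
k_y(s):=\frac{r_y}{(1+sr_y)^2}. \tag{19}
$$

Note that $\int_0^\infty k_y\,ds=1$.

We have $g_x(J)=\langle G_{xx}(z')\rangle_J$. The covariance of $G_{xx}(z')$ and $V_y$ under $\langle\cdot\rangle_J$ is $-\partial_{z_x}b_y(J)$. Itô's formula for this ratio of two integrals reads

$$
dg_x(J)=-\sum_{y\in A}\partial_{z_x}b_y(J)\,\big(dY_y-\kappa_yb_y(J)\,ds\big).
$$

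Both $Y_y-\int\kappa_yb_y(J_0)\,ds$ and $g_x(J_0)$ are $\mathcal F_s$-martingales. The drift of $D_x$ is therefore

$$
\sum_{y\in A}\kappa_y\,\partial_{z_x}b_y(J)\,\big(b_y(J)-b_y(J_0)\big).
$$

At fixed $N$ and $\eta$, $D_x$ is bounded. By Eqs. (11) and (19), so is the time integral of the modulus of its drift. The remaining part of $D_x$ is thus a true martingale.

Put $\Delta(s)=\mathbb E|D_o(s)|$. Summing the drift over $x$, and using Eqs. (11) and (19), we obtain for $0\le s_1<s_2\le\infty$

$$
\Delta(s_1)\le\Delta(s_2)+C\int_{s_1}^{s_2}\mathbb E\Big[\mathbf 1_{o\in A}\frac{k_o\gamma_o}{a_o}\big(|D_o|+\gamma_o\epsilon_o\big)\Big]ds. \tag{20}
$$

As $s\to\infty$ the potential is revealed completely. Hence $\Delta(\infty)\to0$ by Eq. (17).

*Step 3: closing the estimate.* By Jensen's inequality,

$$
\mathbf 1_{o\in A}\,\gamma_o(s)^2/a_o\le\mathbb E[\Xi\mid\mathcal F_s]. \tag{21}
$$

Let $\mathcal B$ be the event $\sup_s\gamma_o(s)>2r_o$, and let $\epsilon^*=\mathbf 1_{o\in A}\sup_s\epsilon_o(s)\le1$. Doob's inequality and Eq. (18) give $\mathbb P(\mathcal B)\to0$. On $A$ we have $\epsilon_o(s)^2\le(\eta/2\delta)\,\mathbb E[|G_{oo}|^2\mid\mathcal F_s]$. Doob's inequality and Eq. (17) then give $\epsilon^*\to0$ in probability.

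When $o\in A$ and $\gamma_o(s)\le2r_o$, we have $k_o\gamma_o/a_o\le2/(\delta s^2)$. We use this bound for the term $|D_o|$ in Eq. (20). For that term when $\gamma_o(s)>2r_o$, and for the term $\gamma_o\epsilon_o$, we use Eqs. (10) and (21). The result is

$$
\Delta(s)\le\Delta(\infty)+C\,\mathbb E\big[\Xi\,(\mathbf 1_{\mathcal B}+\epsilon^*)\big]+\frac C\delta\int_s^\infty\Delta(s')\,\frac{ds'}{s'^2}.
$$

The second term tends to zero because $\Xi$ is uniformly integrable. By Gronwall's lemma, $\Delta(s_0)\to0$ for every fixed $s_0>0$.

On the initial interval, Eqs. (10), (20) and (21) give

$$
\Delta(0)\le\Delta(s_0)+C\,\mathbb E\big[\Xi\min(1,s_0r_o)\big].
$$

Since $\mathbb Er_o$ is bounded and $\Xi$ is uniformly integrable, the last term is arbitrarily small for small $s_0$. Thus $\Delta(0)\to0$. By Eq. (9), $|m-\rho_\eta|\le\Delta(0)/\pi$, which proves part (a). ∎

### C. Localized states

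Here the density of states comes from rare resonant sites. We select them with the probability measure

$$
d\hat{\mathbb P}=\frac{\mathrm{Im}\,G_{oo}}{\pi\rho_\eta}\,d\mathbb P.
$$

Equation (9) becomes

$$
m=\rho_\eta\,\hat{\mathbb E}\big[\mathrm{Im}\,g_o(J)/\gamma_o\big], \tag{22}
$$

and the ratio is bounded by Eq. (10). We need two lemmas, which are proved in the appendices.

**Lemma 2.** *Assume pure point spectrum in $I$. For almost every $E\in I$ with $\rho(E)>0$, the following holds under $\hat{\mathbb P}$ as $n\to\infty$ and then $\eta\to0$. On every fixed ball around $o$, the variables $(V,\xi,\eta G,\eta\phi)$ converge jointly in law to*

$$
\Big(V^\infty,\ \xi,\ \frac{\psi\psi^*}{\lambda-i},\ \frac{\chi\,\psi}{\lambda-i}\Big),\qquad \chi=\langle\psi,\xi\rangle .
$$

*Here $\psi$ is a random unit vector in $\ell^2(\mathcal G)$ with $\psi_o>0$, and $\lambda$ is a standard Cauchy variable. The three objects $(V^\infty,\psi)$, $\lambda$ and $\xi$ are independent. Each $V^\infty_x$ lies almost surely in the interior of the support of $p$.*

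For $\tau>0$ and $(\zeta,\omega)\in\mathbb H\times\overline{\mathbb H}$, define

$$
F_\tau(\zeta,\omega)=\frac{-\omega}{1+2\tau\zeta\omega}.
$$

**Lemma 3.** *Fix $\zeta_0\in\mathbb H$, $\varepsilon>0$ and a compact set of values of $\tau$. There are a finite set $\mathcal D\subset\mathbb H\times\overline{\mathbb H}$ and $\varepsilon'>0$ with the following property. If $F:(\mathbb H\times\overline{\mathbb H})^2\to\mathbb H$ is holomorphic and $|F(\zeta,\omega;i,-i)-F_\tau(\zeta,\omega)|<\varepsilon'$ on $\mathcal D$, then*

$$
|F(\zeta_0,\bar\zeta_0;\zeta_0,\bar\zeta_0)-F_\tau(\zeta_0,\bar\zeta_0)|<\varepsilon .
$$

We shall prove Eq. (15) as $n\to\infty$, $\eta\to0$ and then $\ell\to\infty$, uniformly over all cutoffs that contain $\{x:\eta^2|\phi_x|^2\ge1/\ell\}$. This covers every case of part (b).

Fix $c>0$ and work on the event $\mathcal E=\{\eta|\phi_o|\ge c\}$. The symbol $\simeq$ means that the difference tends to zero in $\hat{\mathbb P}$-probability on $\mathcal E$, in the iterated limit just described.

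*Step 1: a local source.* Let $\Pi$ be the set of sites within distance $\ell$ of $o$ where $\eta^2|\phi_x|^2\ge1/\ell$. We use the same letter for the corresponding projection. Then $\Pi\subset A$, and $o\in\Pi$ for large $\ell$. Put

$$
K=\eta\,\Pi G\Pi,\qquad \tau=\eta^2\|\Pi\phi\|^2 .
$$

Let $J$ equal $(E+\eta\zeta,E+\eta\omega)$ on $\Pi$ and $J_0$ elsewhere. Since $\|K\|\le1$, both $R_J$ and $\eta G_{oo}(\mathbf z)R_J$ are bounded by a constant $C_\ell$. Here $G(\mathbf z)=(H-\mathbf z)^{-1}$.

Let $\mathcal F'\supset\mathcal F$ be generated by $\phi$, $o$ and the line $\{V+t\eta\mathbf 1_\Pi:t\in\mathbb R\}$. Integrating Eq. (5) along this line gives

$$
\mathbb E[R_J\mid\mathcal F']=\frac{S(\zeta,\omega)}{S(i,-i)},
$$

where

$$
S(\zeta,\omega)=\int\det\big(1+(t+i-\zeta)K\big)\det\big(1+(t-i-\omega)K^*\big)\,\varpi(t)\,dt,
$$

$$
\varpi(t)=e^{-\tau t^2-2t\,\mathrm{Re}\langle\eta\Pi\phi,\xi\rangle}\prod_{x\in\Pi}\frac{p(V_x+t\eta)}{p(V_x)} .
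$$

To compute $\mathbb E[\eta G_{oo}(\mathbf z)R_J\mid\mathcal F']$, one inserts the factor $[K(1+(t+i-\zeta)K)^{-1}]_{oo}$ in the numerator.

At fixed $\ell$, we apply Lemma 2 and dominated convergence in $t$. The product of densities tends to one, and $K$ tends to the rank-one matrix $(\Pi\psi)(\Pi\psi)^*/(\lambda-i)$. The two limiting conditional expectations are bounded by a constant independent of $\ell$. Indeed, they are averages of $R_J$ and $\eta G_{oo}(\mathbf z)R_J$ evaluated for rank-one matrices of norm at most one.

Now let $\ell\to\infty$. Then $\Pi\psi\to\psi$ in norm, and $\langle\Pi\psi,\xi\rangle\to\chi$ in probability. For the latter, note that $\Pi$ depends on $\xi$ only through $\chi$. It follows that

$$
\tau\to\frac{|\chi|^2}{1+\lambda^2},\qquad \mathrm{Re}\langle\eta\Pi\phi,\xi\rangle\to\tau\lambda. \tag{23}
$$

With $v=\lambda+t$, the integrand of $S$ becomes proportional to $(v-\zeta)(v-\omega)e^{-\tau v^2}$. The inserted factor becomes $\psi_o^2/(v-\zeta)$. The Gaussian integrals, together with $\tau\psi_o^2\simeq\eta^2|\phi_o|^2$, give

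$$
\mathbb E[R_J\mid\mathcal F']\simeq\frac{1+2\tau\zeta\omega}{1+2\tau},\qquad
\mathbb E[\eta G_{oo}(\mathbf z)R_J\mid\mathcal F']\simeq\frac{-2\eta^2|\phi_o|^2\,\omega}{1+2\tau}. \tag{24}
$$

*Step 2: removing the extra conditioning.* The right sides of Eq. (24) are bounded and $\mathcal F$-measurable. However, $\hat{\mathbb P}$ changes the conditional law given $\mathcal F$, so we compare it with

$$
\mathbb Q=\eta^{-1}\,\mathbb P(\,\cdot\,\cap\mathcal E).
$$

This measure has the same conditional law as $\mathbb P$, because $\mathcal E\in\mathcal F$.

Put $y=\eta\,\mathrm{Im}\,G_{oo}\le1$. We have $\mathbb P(\mathcal E\mid V,o)=e^{-c^2/y}$. Splitting according to whether $y>\varepsilon$, we obtain for every event $\mathcal A\subset\mathcal E$

$$
\hat{\mathbb P}(\mathcal A)\le\frac{\mathbb Q(\mathcal A)}{\pi\rho_\eta}\le\frac{\hat{\mathbb P}(\mathcal A)}{\varepsilon}+\sup_{0<y\le\varepsilon}\frac{e^{-c^2/y}}{y}.
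$$

So $\mathbb Q$ has bounded mass, and convergence in measure on $\mathcal E$ is the same for $\mathbb Q$ and $\hat{\mathbb P}$.

The errors in Eq. (24) are bounded by $C_\ell$. They are bounded independently of $\ell$ outside an event whose measure vanishes at fixed $\ell$. They therefore tend to zero in $L^1(\mathbb Q)$. Conditional expectation given $\mathcal F$ contracts this norm, so Eq. (24) holds with $\mathcal F$ in place of $\mathcal F'$. Taking the ratio of its two parts gives

$$
\frac{g_o(J)}{2\eta|\phi_o|^2}\simeq F_\tau(\zeta,\omega). \tag{25}
$$

*Step 3: switching on the source everywhere.* Let the source be $(E+\eta\zeta,E+\eta\omega)$ on $\Pi$ and $(E+\eta\zeta',E+\eta\omega')$ elsewhere. By Theorem 1, the left side of Eq. (25) is then a holomorphic function $F(\zeta,\omega;\zeta',\omega')$ with values in $\mathbb H$.

By Eq. (23), $\tau$ is tight in $(0,\infty)$. Lemma 3 with $\zeta_0=u+ih$ thus extends Eq. (25) to the constant source (3). Dividing by the value at $J_0$, we find

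$$
\frac{\mathrm{Im}\,g_o(J)}{\gamma_o}\simeq\frac{h(1+2\tau)}{1+2\tau(h^2+u^2)}.
$$

It remains to identify the law of $2\tau$. The variable $2|\chi|^2$ is the squared length of a standard Gaussian vector in the plane. The variable $1/(1+\lambda^2)$ is the squared cosine of an independent uniform angle. Their product has the law of $X^2$.

Finally, Lemma 2 shows that the limiting $\hat{\mathbb P}$-probability of $\mathcal E$ tends to one as $c\to0$. Equation (22) now gives Eq. (15), which proves part (b). ∎

The same arguments show that the cutoff (13) removes a vanishing fraction of the density of states. In the metal, the $\hat{\mathbb P}$-law of $a_o$ has a limit on $(0,\infty)$. In the insulator, that of $\eta a_o$ does. In both phases, therefore, $\hat{\mathbb P}(o\notin A_\delta)\to0$ in the limit of Theorem 2.

## IV. Effective potential and relation to known results

We set $u=0$ and assume $\rho=\rho(E)>0$. A star denotes the limit of Theorem 2.

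### A. Order parameter and effective potential

Since $W(1,0)=0$, Theorem 2 and the bound (10) give

$$
W_*^{\rm met}(h)=\rho\,(h-1),\qquad
W_*^{\rm ins}(h)=\frac\rho2\,\mathbb E\Big[(1+X^{-2})\ln\frac{1+h^2X^2}{1+X^2}\Big].
$$

As a function of $\vec h$, the first has a conical singularity at the origin, while the second is smooth. The spontaneous magnetization is

$$
\lim_{h\to0}m_*(h)=
\begin{cases}\rho(E)&\text{in the metal},\\ 0&\text{in the insulator}.\end{cases}
$$

In the insulator, put $x=1/h$ and $\mathcal R(x)=e^{x^2/2}\int_x^\infty e^{-s^2/2}ds$. Equation (15) becomes

$$
m_*/\rho=x+(1-x^2)\mathcal R(x).
$$

The derivative with respect to $x$ is $x[x-(1+x^2)\mathcal R(x)]$. It is negative by the classical bound $\mathcal R(x)>x/(1+x^2)$. Thus $m_*$ increases strictly from $0$ to $\rho\sqrt{\pi/2}$, and $m_*=\rho\,(2h-4h^3+O(h^5))$.

Both limiting functions $W_*$ are therefore convex. Their Legendre transform is the effective potential

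$$
\Gamma(\vec M)=\sup_{\vec h}\big[\vec M\cdot\vec h-W_*(|\vec h|)+W_*(0)\big].
$$

In the metal, $\Gamma$ vanishes on the ball $|\vec M|\le\rho$ and is infinite outside. This flat region is the usual sign of a broken continuous symmetry. In the insulator, $\Gamma$ is strictly convex on $|\vec M|<\rho\sqrt{\pi/2}$, with its minimum at the origin:

$$
\Gamma(\vec M)=\frac{|\vec M|^2}{4\rho}+\frac{|\vec M|^4}{16\rho^3}+O(|\vec M|^6).
$$

### B. Density of Lee–Yang zeros

Let $\mathcal N=(N\eta)^{-1}\mathbb E\sum_k\delta_{\alpha_k}$ be the mean counting measure of the zeros in Eq. (8). Then

$$
m(h,0)=\frac1\pi\int_0^\infty\frac{h}{h^2+\alpha^2}\,\mathcal N(d\alpha).
$$

Convergence of this Stieltjes transform implies vague convergence of $\mathcal N$. The limiting density is

$$
2\rho\quad\text{in the metal},\qquad
\sqrt{2\pi}\,\rho\,(1+\alpha^{-2})\,e^{-1/(2\alpha^2)}\quad\text{in the insulator}.
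$$

The second expression is checked by substituting $X=1/\alpha$ in Eq. (15). The zeros reach the origin with positive density in the metal, and are expelled from it in the insulator. This is a relation of Banks–Casher type [17] to which localized states do not contribute.

### C. Hypercubic and Bethe lattices

Take the potential uniform on a symmetric interval. On $\mathbb Z^d$, the spectrum is pure point at large disorder [18]. For $d\ge3$ and sufficiently small disorder, a recent preprint [19] proves purely absolutely continuous spectrum with nonzero weight on an open interval. Theorem 2 then gives the following statement.

**Corollary.** *On $\mathbb Z^d$ with $d\ge3$ and uniform disorder, the spontaneous magnetization is positive on a set of energies of positive measure at weak disorder. At strong disorder it vanishes at almost every energy.*

For $d=2$, pure point spectrum at every positive strength of uniform disorder [20] gives Eq. (15) at almost every energy.

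On the Bethe lattice, Klein [21] proved $\sup_\eta\mathbb E|G_{oo}|^2<\infty$ at weak disorder, uniformly on compact intervals inside the free spectrum. Condition (16) therefore holds there. Together with localization at strong disorder [18], this shows that both laws occur on regular graphs of growing girth with the cutoff $A'_\delta$, at any fixed $\delta$.

### D. The zero-dimensional model

The formula of Ref. [6] provides an independent check, which is not used in the proofs. Three inverse Gaussian integrals give

$$
e^{-I_B}\Big(\cosh I_F+\frac{I_F^2+I_B^2-i_1}{2I_FI_B}\sinh I_F\Big)
=\int_0^\infty\frac{e^{-I_B^2t/2-1/(2t)}}{\sqrt{8\pi t^3}}\,\mathcal Z_t\,dt,
$$

where

$$
\mathcal Z_t=2\cosh I_F+\frac{\sinh I_F}{I_F}\Big((I_F^2-i_1)\,t+\frac1t-1\Big).
$$

At the physical source $I_F=I_B$, $i_1=0$, the integrand is the Efetov–Prigodin distribution [22] of the variable $I_Bt$. Thus $t$ plays the role of the bosonic intensity, and $\mathcal Z_t$ that of Eq. (7).

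Let us average $\partial_{I_F}\ln\mathcal Z_t$ over this distribution, at fixed $h$ and $u$. For $I_B\to\infty$, the variable $t$ concentrates at $1/I_B$ and the average tends to $1$. For $I_B\to0$, the substitution $t=X^2/I_B^2$ gives the expectation in Eq. (15). The two laws of Theorem 2 are thus the two extreme regimes of a single grain, with many levels or few levels inside the broadening.

## V. Discussion

Taking the logarithm at fixed bosonic field gives a generating function that is analytic on $\Omega$ at every disorder strength. Its infrared limit has a Legendre transform, which is flat in the metal and has a single minimum in the insulator. In this sense the two phases have a Landau description, with a local fermion bilinear as the order parameter.

The theorem has definite limits. It concerns $\mathbb E\ln Z_A$, and does not determine $\ln Z$ away from the physical source. The field $h$ is sent to zero after $\eta$, so we do not claim symmetry breaking at fixed $\eta$. In the metal, a cutoff is needed in our proof because the sites near the nodes of $\phi$ make $\mathbb E\,\Xi$ diverge logarithmically. We expect Eq. (14) to hold without a cutoff, but have not proved it.

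The natural next question is the mobility edge. The cutoff (13) is not adapted to multifractal intensities, but Theorem 1 holds there without any cutoff. Equation (8) gives, at every energy and in every volume,

$$
\min(h,1/h)\le\frac{m(h,0)}{\rho_\eta}\le\max(h,1/h).
$$

As $\eta$ decreases, the normalized equation of state thus stays in a compact family of analytic functions. Theorem 2 identifies its limit in each of the two phases. Finding the critical limit in this family is a well-posed problem for the FRG.

## Appendix A: Proof of Lemma 2

At fixed $\eta$, the density $d\hat{\mathbb P}/d\mathbb P$ is bounded and all the variables in the lemma converge locally in law. We may therefore work on $\mathcal G$.

Let $H'$ be $H$ with the site $o$ removed, $V'$ its potential and $G'$ its resolvent. Put $\mathsf t=T\delta_o$ and

$$
\Psi(z)=\delta_o-G'(z)\mathsf t,\qquad \Sigma(z)=z+\langle\mathsf t,G'(z)\mathsf t\rangle .
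$$

The Schur complement formula gives

$$
G_{oo}=\frac1{V_o-\Sigma(z)},\qquad G=G'+G_{oo}\Psi(z)\Psi(\bar z)^*,\qquad \mathrm{Im}\,\Sigma(z)=\eta\|\Psi(z)\|^2. \tag{A1}
$$

Let $\tilde p$ be the bounded harmonic extension of $p$ to $\mathbb H$. The spectral measure of $\delta_o$, averaged over $V_o$, has Poisson integral $\tilde p(\Sigma(z))$. It therefore has the density

$$
\varrho(E)=\lim_{\eta\to0}\tilde p(\Sigma(E+i\eta)),
$$

and $\mathbb E\varrho(E)=\rho(E)$ for almost every $E$.

Let $\mathcal S$ be the set of energies for which $\mathsf t\notin\mathrm{Ran}(H'-E)$. It does not depend on $V_o$. If $Hf=Ef$ with $f_o\ne0$, then $\mathsf t\in\mathrm{Ran}(H'-E)$. Pure point spectrum in $I$ thus implies that the spectral measure of $\delta_o$ gives no weight to $I\cap\mathcal S$. Averaging over $V_o$, we find that $\varrho=0$ almost everywhere on $I\cap\mathcal S$.

For $E\notin\mathcal S$, the spectral theorem shows that $\Psi(z)$ and $\Psi(\bar z)$ converge in norm to a common vector $\Psi$. Moreover, $\Sigma(z)$ converges to a real number $\Sigma(E)$.

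Two further properties hold for almost every $E$, almost surely. First, $E$ is not an eigenvalue of $H'$, so $\eta G'$ and its adjoint tend strongly to zero. Second, $\Sigma(E)$ is not an endpoint of the support of $p$, because a nonconstant Herglotz function takes a given boundary value only on a null set. In particular, $\varrho=p(\Sigma(E))$ when $E\notin\mathcal S$.

Fix such an energy with $\rho(E)>0$. Under $\hat{\mathbb P}$, the law of $V'$ has density $\tilde p(\Sigma(z))/\rho_\eta$ with respect to its original law. This density converges in $L^1$ to $\varrho/\rho$. Under the limiting law, $E\notin\mathcal S$ and $\Sigma(E)$ lies in the interior of the support of $p$.

Given $V'$, the variable $\lambda=(V_o-\mathrm{Re}\,\Sigma(z))/\mathrm{Im}\,\Sigma(z)$ has density proportional to

$$
\frac{p\big(\mathrm{Re}\,\Sigma(z)+\lambda\,\mathrm{Im}\,\Sigma(z)\big)}{1+\lambda^2}.
$$

This tends to the Cauchy density, and $V_o\to\Sigma(E)$. With $\psi=\Psi/\|\Psi\|$, Eq. (A1) shows that $\eta G$ and its adjoint converge strongly to $\psi\psi^*/(\lambda-i)$ and its adjoint.

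Finally, $\eta\phi_x=\langle\eta G^*\delta_x,\xi\rangle$, and $\xi$ is still independent of $V$ under $\hat{\mathbb P}$. This gives the limit of $\eta\phi$. ∎

## Appendix B: Proof of Lemma 3

Suppose that the statement fails. Take finite sets $\mathcal D$ that increase to a dense set, and let $\varepsilon'\to0$. By Montel's theorem, we obtain a value of $\tau$ and a holomorphic function $F$ with values in $\mathbb H$ such that

$$
F(\zeta,\omega;i,-i)=F_\tau(\zeta,\omega)\quad\text{for all }(\zeta,\omega),
$$

but $F(\zeta_0,\bar\zeta_0;\zeta_0,\bar\zeta_0)\ne F_\tau(\zeta_0,\bar\zeta_0)$.

Restrict the first two variables to the curve $\omega=|\zeta_0|^2/\zeta$, which contains $(\zeta_0,\bar\zeta_0)$. On this curve $F_\tau$ is a positive multiple of $-1/\zeta$, hence an automorphism of $\mathbb H$. After conformal changes of variables, we have a holomorphic map $f(\zeta;\zeta',\omega')$ into the unit disc, defined for $|\zeta|<1$, with $f(\zeta;i,-i)=\zeta$.

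Fix $(\zeta',\omega')$. The Schwarz–Pick lemma in the last two variables gives

$$
|f(\zeta;\zeta',\omega')-\zeta|\le C(1-|\zeta|),
$$

with $C$ independent of $\zeta$. By the maximum principle, the left side vanishes identically. So $F$ does not depend on $(\zeta',\omega')$ along the curve, which is a contradiction. ∎
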